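\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis for Markov Decision Processes under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent controls an unknown Markov decision process for $T$ steps. It seeks a large reward, and must keep the averages of $M$ costs within given budgets. Singh, Gupta and Shroff proposed the algorithm UCRL-CMDP for this task, and bounded its $M+1$ expected regrets by $\tilde O(T^{2/3})$. We give a short proof of this result, for the same algorithm and under the same assumptions. The proof rests on one identity for hitting times, which compares the actual visits in an episode directly with the optimistic occupation measure. It also yields $\tilde O(\sqrt T)$ when episodes have length $\lceil\sqrt T\rceil$.

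We recover the original inequality, with its exact constants, for all $T$ above an explicit threshold. We show by example that the inequality is false without a threshold, and that at the original episode length $\lceil T^{1/3}\rceil$ our threshold is optimal up to an absolute constant.
\end{abstract}

\section{Introduction}
In reinforcement learning (RL), an agent observes the state $s_t$ of a Markov decision process (MDP), picks an action $a_t$, and collects a reward. The next state is drawn according to transition probabilities $p(s_t,a_t,\cdot)$, which the agent has to learn as it goes.

Often the actions also use up resources. A wireless transmitter, for instance, may wish to save power while holding its average queue length below a target, without knowing how reliable its channel is. Problems of this kind are constrained MDPs (CMDPs)~\cite{altman}. Singh, Gupta and Shroff~\cite{sgs}, from whom we borrow the example, proposed the following learning rule. At the start of each episode, find the statistically plausible model and the occupation measure that promise the most reward within the budgets, and then play the corresponding policy.

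The optimistic occupation measure has no regret, so the task is to compare it with what actually happens in the episode. This is delicate because the optimistic model may mix slowly or be reducible, and may put its weight on states that the true process rarely visits. Our approach is to subtract from the true expected visit counts the largest possible multiple of the optimistic measure. What is left vanishes at some state. Testing it against the time needed to hit that state shows that it has small mass.

\section{Previous Works and Our Contributions}
\textit{RL Algorithms for Unconstrained MDPs}: The pattern of confidence sets, optimism and summation of confidence radii comes from~\cite{ao,jaksch}, and we follow it. The analysis of UCRL2~\cite{jaksch} also bounds the span of the optimistic bias function by the diameter. Chen, Jain and Luo~\cite{cjl} point out that this step is unavailable under constraints, and name it as the main obstacle to a $\sqrt T$ bound for UCRL-CMDP.

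\textit{RL Algorithms for Constrained MDPs}: The proof in~\cite{sgs} has seven lemmas. It assigns an index to each policy, applies Mitrophanov's perturbation theorem~\cite{mitro} at the worst state, bounds the visits to that state from below, and controls the visit counts by a martingale inequality.\footnote{Throughout, we refer to the arXiv text of~\cite{sgs} with episodes of fixed length. We make no claim about the constants in the journal version.} Later works reach $\tilde O(\sqrt T)$ with other algorithms. For ergodic CMDPs, \cite{cjl} uses policy optimization with a specially designed estimator and bonus. The algorithm of Agarwal, Bai and Aggarwal~\cite{aba} (see also~\cite{amb}) is the closest to UCRL-CMDP. It uses tightened constraints and doubling epochs, and its analysis goes through Bellman errors and the bias of the optimistic model. Both results assume strict feasibility. Weakly communicating CMDPs are treated by finite-horizon approximation in~\cite{cjl} and, with state augmentation and strong duality, in~\cite{ybl}. Thus the rate $\sqrt T$ is already known for the problem.

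\textit{Sensitivity of Markov Chains}: Cho and Meyer~\cite{cm} bound the change in a stationary distribution by mean hitting times multiplied by the largest change in a row. Ortner~\cite{ortner} gives a related bound in terms of the bias, and Zurek and Chen~\cite[Lemma~C.1]{zc} bound the span of a bias by a hitting time multiplied by a stationary mean. The device of subtracting a stationary measure until one coordinate vanishes appears in the theory of halting states of Lov\'asz and Winkler~\cite{lw}, and the case $Q=P$ of our Lemma~\ref{lem:key} is essentially their argument. We apply the device with the stationary measure of a \emph{different} chain. The changes in the rows then come out weighted by the visits of the true chain, which is the form that a regret analysis needs. We have not found this version in the literature.

Our contributions are the following.
\begin{enumerate}
\item We bound the regrets of UCRL-CMDP for every horizon and episode length (Theorem~\ref{th:main}). The whole proof is in Section~\ref{sec:proof}. It needs no policy indices, concentration of visit counts, mixing estimates, bias functions or duality. Its only outside ingredient is Hoeffding's inequality.
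\item We deduce the inequality displayed in~\cite[Theorem~1]{sgs}, with its constants, once $T$ exceeds an explicit threshold (Theorem~\ref{th:exact}).
\item That inequality is stated in~\cite{sgs} with no condition on $T$, and we show that in this form it is false (Theorem~\ref{th:lower}). For episodes of length $\lceil T^{1/3}\rceil$, the example matches our threshold up to an absolute constant.
\end{enumerate}

\section{Preliminaries}
The state and action sets $\cS,\cA$ are finite, of sizes $S$ and $A$. The reward $r$ and the costs $c_1,\dots,c_M$ are known functions on $\cS\times\cA$. The transition probabilities $p(s,a,s')$ are unknown. A stationary policy $\pi$ draws $a_t$ from $\pi(\cdot|s_t)$, and induces the transition matrix $P_\pi(s,s')=\sum_a\pi(a|s)p(s,a,s')$.

\begin{definition}[Hitting Time]
$T_M$ is the supremum, over stationary policies $\pi$ and states $s\ne s'$, of the mean time that the chain $P_\pi$ takes to reach $s'$ from $s$.
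\end{definition}

This quantity is called the mixing time in~\cite{sgs}. We take it to be finite, since otherwise the bounds here and in~\cite{sgs} are vacuous.

\subsection{Notation}
We write $\ip{u}{f}=\sum_xu(x)f(x)$. Inequalities between vectors are coordinatewise, and logarithms are natural. The span of $f$ is $\max f-\min f$. For $f$ on $\cS\times\cA$ we put $f^\pi(s)=\sum_a\pi(a|s)f(s,a)$.

\subsection{Constrained MDPs}
The CMDP asks for the largest long-run average reward subject to budgets $c_i^{ub}$ on the long-run average costs. If $p$ is unichain, its feasibility and its value $r^\star$ agree with those of the following linear program over probability vectors $\mu$ on $\cS\times\cA$~\cite[Ch.~4]{altman}:
\begin{align}
\max_\mu\ &\ip{\mu}{r}\quad\text{s.t.}\quad\ip{\mu}{c_i}\le c_i^{ub},\quad 1\le i\le M,\label{lp1}\\
&\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)p(s,a,s'),\quad s'\in\cS.\label{lp2}
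\end{align}
Let $\mu^\star$ be a solution. The policy $SR(\mu)$ plays $a$ in state $s$ with probability proportional to $\mu(s,a)$, and follows a fixed rule in states to which $\mu$ gives no mass.

\subsection{Learning Algorithms and Regret Vector}
The regret vector has the components
\begin{align*}
\Delta^{(R)}(T)&=\sum_{t=1}^T\big(r^\star-r(s_t,a_t)\big),\\
\Delta^{(i)}(T)&=\sum_{t=1}^T\big(c_i(s_t,a_t)-c_i^{ub}\big),\quad 1\le i\le M.
\end{align*}
We treat them all at once. Let $g$ be any one of the functions $r^\star-r$ and $c_i-c_i^{ub}$, and put $\Delta(T)=\sum_{t=1}^Tg(s_t,a_t)$.

\section{UCRL-CMDP and Its Regret}
Fix $T\ge2$, $\alpha\in(0,1)$ and $b>1$, and put
\[
\ell=\lceil T^\alpha\rceil,\qquad K=\lceil T/\ell\rceil,\qquad L=\log(T^bSA).
\]
Time is divided into episodes $\cE_1,\dots,\cE_K$ of length $\ell$, the last of which may be shorter. Let $N_k(s,a)$ and $N_k(s,a,s')$ count the visits and transitions made before $\cE_k$, and define
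\begin{align*}
\hat p_k(s,a,s')&=\frac{N_k(s,a,s')}{\max\{N_k(s,a),1\}},\\
\epsilon_k(s,a)&=\sqrt{\frac{2L}{\max\{N_k(s,a),1\}}}.
\end{align*}
The confidence set $\cC_k$ consists of the transition kernels $p'$ with $|p'(s,a,s')-\hat p_k(s,a,s')|\le\epsilon_k(s,a)$ for all $s,a,s'$. Algorithm~\ref{alg} is the algorithm of~\cite{sgs}. Ties in it may be broken arbitrarily.

\begin{algorithm}
\caption{UCRL-CMDP~\cite{sgs}}\label{alg}
\begin{algorithmic}
\For{$k=1,\dots,K$}
\State Solve \eqref{lp1}--\eqref{lp2} with $p'$ in place of $p$,
\Statex \hspace{\algorithmicindent}maximizing jointly over $\mu$ and $p'\in\cC_k$.
\If{there is a solution $(\tilde\mu_k,\tilde p_k)$}
\State Play $SR(\tilde\mu_k)$ throughout $\cE_k$.
\Else
\State Play a fixed default policy throughout $\cE_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[\cite{sgs}]\label{as}
\begin{enumerate}
\item The MDP is unichain. There are $C>0$ and $\rho\in[0,1)$ such that, for every stationary $\pi$ with stationary distribution $\nu_\pi$, every $s$ and every $t\ge0$,\footnote{This is the convention under which the mixing error of an episode is at most $C/(1-\rho)$, as in~\cite{sgs}. If \eqref{mix} is assumed only for $t\ge1$, replace $C$ by $\max\{C,2\}$. We use \eqref{mix} only in the case $\alpha<1/3$ of Theorem~\ref{th:exact}.}
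\begin{equation}\label{mix}
\|P_\pi^t(s,\cdot)-\nu_\pi\|_1\le C\rho^t.
\end{equation}
\item The CMDP is feasible.
\item $|r|\le1$ and $|c_i|\le1$ for all $i$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, every component of the regret vector of UCRL-CMDP satisfies
\[
\bE\Delta(T)\le2T_M(K+W)+1,
\]
where $W=SA\ell+\sqrt{8S^3ATL}$. In particular, the expected regrets are $\tilde O(T^{2/3})$ for $\alpha=1/3$, and $\tilde O(\sqrt T)$ for $\alpha=1/2$.
\end{theorem}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
The first lemma is the main step. It assumes nothing about the hitting or mixing times of $Q$.

\begin{lemma}\label{lem:key}
Let $P,Q$ be stochastic matrices on $\cS$ with $\frac12\|P(s,\cdot)-Q(s,\cdot)\|_1\le e(s)$ for all $s$. Let $q$ be a probability vector with $qQ=q$. Suppose that all mean hitting times of $P$ are at most $H$. Let $X_1,X_2,\dots$ be a chain with matrix $P$ and any initial distribution, and put $n(s)=\sum_{t=1}^m\bP(X_t=s)$. Then there is a $\lambda$ with
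\begin{equation}\label{dom}
n\ge\lambda q,\qquad m-\lambda\le H\big(1+\ip{n}{e}\big).
\end{equation}
Moreover, every $f$ of span at most $2$ satisfies
\begin{equation}\label{cmp}
\ip{n}{f}\le m\ip{q}{f}+2H\big(1+\ip{n}{e}\big).
\end{equation}
If the chain is stationary, the summand $1$ can be omitted from both bounds.
\end{lemma}

\begin{IEEEproof}
Let $\lambda\ge0$ be the largest number for which $w:=n-\lambda q$ is nonnegative. Then $w$ has total mass $m-\lambda$ and vanishes at some state $j$. Let $h(s)\in[0,H]$ be the mean time for $P$ to reach $j$ from $s$, with $h(j)=0$. Conditioning on the first step gives $h-Ph=1$ at every state other than $j$. Hence
\begin{align*}
m-\lambda&=\ip{w}{h-Ph}\\
&=\bE\big[h(X_1)-h(X_{m+1})\big]+\lambda\ip{q}{(P-Q)h},
\end{align*}
where the sum over time telescopes and we have used $qQ=q$. The first term is at most $H$, and it is zero for a stationary chain. Since $(P-Q)h\le He$ and $\lambda q\le n$, the second term is at most $H\ip{n}{e}$. This proves~\eqref{dom}. For~\eqref{cmp}, note that
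\[
\ip{n}{f}-m\ip{q}{f}=\big\langle w,\,f-\ip{q}{f}\big\rangle\le2(m-\lambda).
\]
\end{IEEEproof}

The other two lemmas are the usual facts about confidence sets, in the manner of~\cite{jaksch}.

\begin{lemma}\label{lem:conf}
With probability at least $1-2T^{-3}$, we have $p\in\cC_k$ for all $k$.
\end{lemma}

\begin{IEEEproof}
Generate in advance, for each $(s,a)$, an i.i.d.\ sequence with law $p(s,a,\cdot)$, whose $i$-th term is the state that follows the $i$-th visit to $(s,a)$. By Hoeffding's inequality~\cite{hoeffding}, the frequency of $s'$ among the first $N$ terms differs from $p(s,a,s')$ by more than $u$ with probability at most $2\exp(-2Nu^2)$. Take $u=\sqrt{2L/N}$. A union bound over $s,a,s'$ and $1\le N\le T$ gives a failure probability of at most $2S^2AT\exp(-4L)\le2T^{-3}$. Unvisited pairs impose no restriction, since $\sqrt{2L}\ge1$.
\end{IEEEproof}

\begin{lemma}\label{lem:sum}
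Put $e_k(s,a)=\min\{1,S\epsilon_k(s,a)\}$. On every sample path, $\sum_k\sum_{t\in\cE_k}e_k(s_t,a_t)\le W$.
\end{lemma}

\begin{IEEEproof}
If the $i$-th visit to $(s,a)$ falls in $\cE_k$, then $N_k(s,a)\ge i-\ell$. This visit therefore contributes at most $1$ if $i\le\ell$, and at most $S\sqrt{2L/(i-\ell)}$ if $i>\ell$. So a pair that is visited $N$ times contributes at most $\ell+2S\sqrt{2LN}$. The $SA$ values of $N$ add up to $T$, and the Cauchy--Schwarz inequality gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The function $g$ has span at most $2$ and satisfies $\ip{\mu^\star}{g}\le0$, so $g\le2$. Let $\cF_k$ be the history up to and including the choice of the policy for $\cE_k$. Condition on $\cF_k$, and suppose that $p\in\cC_k$. Then $(\mu^\star,p)$ is a feasible point of the program in Algorithm~\ref{alg}. The solution $\tilde\mu_k$ thus earns at least $r^\star$ and meets all the budgets, which means that $\ip{\tilde\mu_k}{g}\le0$.

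Let $\pi=SR(\tilde\mu_k)$, and let $P$ and $Q$ be the matrices that $\pi$ induces under $p$ and $\tilde p_k$. Put $q(s)=\sum_a\tilde\mu_k(s,a)$, so that $\tilde\mu_k(s,a)=q(s)\pi(a|s)$. The balance constraint for $(\tilde\mu_k,\tilde p_k)$ says that $qQ=q$, and we have $\ip{q}{g^\pi}=\ip{\tilde\mu_k}{g}\le0$. Both kernels lie in $\cC_k$, so their entries differ by at most $2\epsilon_k(s,a)$. It follows that $\frac12\|P(s,\cdot)-Q(s,\cdot)\|_1\le e_k^\pi(s)$. Now \eqref{cmp}, with $m=|\cE_k|$, $H=T_M$, $e=e_k^\pi$ and $f=g^\pi$, gives
\begin{multline}\label{episode}
\bE\Big[\sum_{t\in\cE_k}g(s_t,a_t)\,\Big|\,\cF_k\Big]\\
\le2T_M\Big(1+\bE\Big[\sum_{t\in\cE_k}e_k(s_t,a_t)\,\Big|\,\cF_k\Big]\Big).
\end{multline}
If $p\notin\cC_k$, the left side is at most $2|\cE_k|$. By Lemma~\ref{lem:conf}, such episodes contribute at most $2T\cdot2T^{-3}\le1$ to $\bE\Delta(T)$. Take expectations, sum over $k$, and apply Lemma~\ref{lem:sum}.
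\end{IEEEproof}

\section{The Bound with Its Original Constants}
Put $\beta=(1+\alpha)/2$, $\delta=1/T$ and $\Lambda=\log(SAT/\delta)$. The bound displayed in~\cite[Theorem~1]{sgs} is
\begin{multline*}
B=4T_M\Big((\sqrt2+1)\sqrt{SAT}+T^\beta\sqrt\Lambda\Big)\\
+\frac{C\lceil T^{1-\alpha}\rceil}{1-\rho}+\delta T+\frac{2}{T^{2b-2}SA}.
\end{multline*}

\begin{theorem}\label{th:exact}
Let Assumption~\ref{as} hold, and let
\begin{equation}\label{thr}
T^\alpha\ge32bS^3A,\qquad T^{1-\alpha}\ge36S^2A^2.
\end{equation}
If $\alpha<1/3$, suppose also that $T^\alpha\ge2T_M$. Then every component of the regret vector satisfies $\bE\Delta(T)\le B$. For $\alpha=1/3$, the conditions reduce to $T^{1/3}\ge32bS^3A$.
\end{theorem}

\begin{IEEEproof}
We have $\ell\le2T^\alpha$, $L\le b\Lambda$ and $\Lambda\ge1$. Hence, by~\eqref{thr},
\begin{equation}\label{Wb}
W+1\le3SAT^\alpha+\sqrt{8bS^3AT\Lambda}\le T^\beta\sqrt\Lambda.
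\end{equation}

\emph{Case $\alpha\ge1/3$.} Here $K\le T^{1-\alpha}+1\le T^\beta+1$. Theorem~\ref{th:main} and~\eqref{Wb} give $\bE\Delta(T)\le4T_MT^\beta\sqrt\Lambda+1\le B$.

\emph{Case $\alpha<1/3$.} We need the coefficient of $K$ to be $C/(1-\rho)$. Consider an episode of length $m\ge2T_M$ with $p\in\cC_k$. Keep the notation used for~\eqref{episode}. Let $n$ be the vector of expected visits in $\cE_k$ given $\cF_k$, and let $\nu=\nu_\pi$. Then
\begin{align*}
\ip{n}{g^\pi}-\frac{C}{1-\rho}&\le m\ip{\nu}{g^\pi}\\
&\le2T_M\ip{m\nu}{e_k^\pi}\le4T_M\ip{n}{e_k^\pi}.
\end{align*}
The first inequality follows from~\eqref{mix}, because $g^\pi$ has span at most $2$. The second is~\eqref{cmp} for the stationary chain. The third is~\eqref{dom} with $(P,\nu,0)$ in place of $(Q,q,e)$, which gives $n\ge(m-T_M)\nu\ge m\nu/2$.

Only the last episode can be shorter than $2T_M$, in which case it contributes at most $4T_M$. Summing as before,
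\[
\bE\Delta(T)\le4T_M(W+1)+\frac{CK}{1-\rho}+1.
\]
This is at most $B$, by~\eqref{Wb} and $K\le\lceil T^{1-\alpha}\rceil$.
\end{IEEEproof}

\section{Necessity of the Threshold}
This section is not needed for the upper bounds. It shows that $\bE\Delta(T)\le B$ cannot hold for all $T$. The discrepancy can be traced to~\cite[Lemma~4]{sgs}, which omits both the constant of the perturbation theorem and the factor $S$ lost in passing from entries to rows. A factor $\sqrt{2L}$ is also dropped later in that proof.

\begin{theorem}\label{th:lower}
Fix $\alpha=1/3$, $b>1$ and an even $A$, and let the default policy be uniform. For every sufficiently large even $S$ there is a CMDP satisfying Assumption~\ref{as} such that, at the horizon $T=\lfloor(10^{-7}bS^3A)^3\rfloor$,
\[
\bE\Delta^{(1)}(T)\ge\frac{T_M}{200}\sqrt{S^3ATL}
\quad\text{and}\quad\bE\Delta^{(1)}(T)>2B.
\]
\end{theorem}

\begin{IEEEproof}
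\emph{The CMDP.} Choose $\chi:\cS\to\{\pm1\}$ and $\sigma:\cA\to\{\pm1\}$, each with sum zero, and let $\rho=1-1/S$. For $0\le x\le1/2$ define
\begin{align*}
p_x(s,a,s')&=\frac{1+\rho\chi(s)\chi(s')+(1-\rho)x\chi(s')}{S},\\
\mu_x(s,a)&=\frac{1+x\chi(s)+x\sigma(a)}{SA}.
\end{align*}
Then $\ip{\mu_x}{\chi}=\ip{\mu_x}{\sigma}=x$, and $\mu_x$ satisfies the balance constraint for $p_x$. The entries of $p_x$ and $p_0$ differ by $x/S^2$.

Take $p=p_0$, $r=\chi/2$, $c_1=(\sigma-\chi)/4$ and $c_1^{ub}=0$, and start in a state with $\chi(s_1)=-1$. The segment $\{\mu_x:0\le x\le1/2\}$ is defined by finitely many linear inequalities. Scale them so that all coefficients have modulus less than $1$, and use them as the remaining cost constraints. The probability vectors that meet all budgets are then exactly the $\mu_x$. The CMDP is feasible, because $\mu_0$ is balanced for $p$.

\emph{The value of $B$.} Every policy induces the same matrix $P$, and $P^t(s,s')=(1+\rho^t\chi(s)\chi(s'))/S$ for $t\ge1$. So \eqref{mix} holds with $C=2$. Given a state $j$, consider the function that equals $0$ at $j$, $2S$ at the other states with sign $\chi(j)$, and $4S$ at the remaining states. In one step the sign changes with probability $1/(2S)$, and a state with sign $\chi(j)$ moves to $j$ with probability at least $1/S$. Away from $j$, the function therefore drops in expectation by at least $1$ per step. This gives $T_M\le4S$. Since $T$ is of order $S^9$ and $16\sqrt3<28$, for large $S$ we obtain
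\begin{equation}\label{Bub}
B\le28\,S\,T^{2/3}\sqrt{\log T}.
\end{equation}

\emph{The regret.} In $\cE_k$ the algorithm plays $SR(\mu_{x_k})$, where $x_k$ is the largest feasible $x$, or $0$ if there is none. This policy gives each action probability at most $2/A$. In state $s$, the mean of $\sigma(a)$ under it is $x_k/(1+x_k\chi(s))\ge2x_k/3$.

As $S\to\infty$, the following two events have probability $1-o(1)$.
\begin{itemize}
\item For all $k$, the entries of $\hat p_k$ are within $\frac34\epsilon_k$ of those of $p$. Indeed, the proof of Lemma~\ref{lem:conf} bounds the failure probability by $2S^2AT\exp(-9L/4)\le2T^{-5/4}$.
\item No pair is visited more than $8T/(SA)$ times. Indeed, at each time $t\ge2$ a given pair is visited with conditional probability at most $4/(SA)$. By Azuma's inequality~\cite{azuma}, its count exceeds $1+7T/(SA)$ with probability at most $\exp(-9T/(2S^2A^2))$.
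\end{itemize}
Put $\bar x=\frac18S^2\sqrt{SAL/T}$, which tends to $0$. On the second event, $\epsilon_k\ge\frac12\sqrt{SAL/T}=4\bar x/S^2$. On both events, then, $p_{\bar x}\in\cC_k$ and $x_k\ge\bar x$ for all $k$. Also $\bE\chi(s_t)=-\rho^{t-1}\le0$. For large $S$ we conclude that
\[
\bE\Delta^{(1)}(T)\ge(1-o(1))\frac{T\bar x}{6}\ge\frac{S}{50}\sqrt{S^3ATL}.
\]
The first claim follows from $T_M\le4S$. Since $L\ge b\log T$ and $bS^3A\ge10^7T^{1/3}$, the right side exceeds $63\,S\,T^{2/3}\sqrt{\log T}$. Comparison with~\eqref{Bub} gives the second claim.
\end{IEEEproof}

\section{Conclusions and Future Work}
One hitting-time identity, together with the standard facts about confidence sets, bounds the whole regret vector of UCRL-CMDP. For $\alpha=1/3$, the original inequality holds when $T^{1/3}\ge32bS^3A$, and it can fail when $T^{1/3}$ is a small constant multiple of $bS^3A$. The same example shows that the square-root term of Theorem~\ref{th:main} is attained up to a constant factor. For other values of $\alpha$, we do not claim that the conditions of Theorem~\ref{th:exact} are sharp. Lemma~\ref{lem:key} needs every state to be reachable under the policy in use, and it would be of interest to find an equally direct argument for communicating MDPs.

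\begin{thebibliography}{99}
\bibitem{altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC, 1999.

\bibitem{sgs} R.~Singh, A.~Gupta, and N.~B. Shroff, ``Learning in Markov decision processes under constraints,'' arXiv:2002.12435. Journal version: ``Learning in constrained Markov decision processes,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~10, no.~1, 2023.

\bibitem{ao} P.~Auer and R.~Ortner, ``Logarithmic online regret bounds for undiscounted reinforcement learning,'' in \emph{Advances in Neural Information Processing Systems}, 2007, pp.~49--56.

\bibitem{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer, ``Near-optimal regret bounds for reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~1563--1600, 2010.

\bibitem{cjl} L.~Chen, R.~Jain, and H.~Luo, ``Learning infinite-horizon average-reward Markov decision processes with constraints,'' in \emph{Proc. ICML}, 2022, arXiv:2202.00150.

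\bibitem{mitro} A.~Y. Mitrophanov, ``Sensitivity and convergence of uniformly ergodic Markov chains,'' \emph{J. Appl. Probab.}, vol.~42, no.~4, pp.~1003--1014, 2005.

\bibitem{aba} M.~Agarwal, Q.~Bai, and V.~Aggarwal, ``Concave utility reinforcement learning with zero-constraint violations,'' \emph{Trans. Mach. Learn. Res.}, 2022, arXiv:2109.05439.

\bibitem{amb} V.~Aggarwal, W.~U. Mondal, and Q.~Bai, ``Constrained reinforcement learning with average reward objective: Model-based and model-free algorithms,'' arXiv:2406.11481, 2024.

\bibitem{ybl} K.~Yu, S.~Bae, and D.~Lee, ``Learning infinite-horizon average-reward CMDPs via state augmentation,'' arXiv:2609.39093, 2026.

\bibitem{cm} G.~E. Cho and C.~D. Meyer, ``Markov chain sensitivity measured by mean first passage times,'' \emph{Linear Algebra Appl.}, vol.~316, pp.~21--28, 2000.

\bibitem{ortner} R.~Ortner, ``A note on the bias and Kemeny's constant in Markov reward processes with an application to Markov chain perturbation,'' arXiv:2408.04454, 2024.

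\bibitem{zc} M.~Zurek and Y.~Chen, ``Optimal model-free learning in average-reward MDPs via Bellman sharpness,'' arXiv:2612.02786, 2026.

\bibitem{lw} L.~Lov\'asz and P.~Winkler, ``Efficient stopping rules for Markov chains,'' in \emph{Proc. 27th ACM Symp. Theory of Computing}, 1995, pp.~76--82.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{azuma} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{Tohoku Math. J.}, vol.~19, no.~3, pp.~357--367, 1967.
\end{thebibliography}
\end{document}
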